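\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uu}{\mathbf{u}}

\title{Optimal Topologies for Random-Walk Search in One-Hop Replication Networks: Stars, Expanders and a Third Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-hop replication network, a random-walk search stops as soon as it reaches its target or a neighbor of it. Hubs make searches short, but they also become congested. In 2002, Guimer\`a et al.\ reported from numerical optimization that the best network is always star-like or homogeneous, with an abrupt switch as the load grows.

Here we study this problem over all connected graphs with $n\to\infty$ nodes and average degree at most a fixed integer $k\ge4$. Nodes are unit-rate exponential servers, and searches arrive at total rate $\gamma$ with uniform sources and targets. We prove that the largest sustainable load tends to $k-2$. For even $k$ and $\gamma<k/2$, a star with $k/2$ centers is asymptotically optimal and the search time is bounded. For $\gamma>k/2$, every stable network has bounded degrees and needs time of order at least $n$. For $3k/5\le\gamma<k-2$, the optimal time is asymptotic to $n/(k-2-\gamma)$, and random regular graphs attain it. The reported dichotomy holds for $k=4$ and $k=6$ at every load below the limit other than $k/2$. It fails for all large $k$: just above $k/2$, a core--periphery network beats every homogeneous one. The lower bounds assume nothing about mixing or degree correlations.
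\end{abstract}

\section{Introduction}

Random walks are a common way to locate resources in unstructured networks, because each node needs to know only its own links. Their performance depends strongly on the topology. In an overlay network the topology can be chosen, so it is natural to ask which one is best.

\paragraph{One-hop Replication.}
When every node can answer for its neighbors, a visit to a node of high degree checks many candidates at once. Such a node also attracts many walks. Rodero-Merino, Fern\'andez Anta, L\'opez and Cholvi~\cite{RFLC} quantify both effects. They estimate the search length by a mean-value recursion, for well-connected networks with independent degrees, and then use queuing theory to obtain the average search time and the load limit. They find the best assignment of capacities to a given degree distribution, and point out that the outcome still depends heavily on that distribution. We address the remaining design question, the choice of the graph, for nodes with identical service times.

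\paragraph{Previous Work and the Two-Topology Picture.}
Guimer\`a, D\'iaz-Guilera, Vega-Redondo, Cabrales and Arenas~\cite{G02} posed this question for fixed numbers of nodes and links. Their simulated annealing, on networks of 32 nodes, returned only star-like optima at low load and homogeneous ones at high load. They concluded that no other class can be optimal. The same picture is developed in~\cite{A03,A10}, and~\cite{A03} also asks which network has the highest load limit. Donetti, Neri and Mu\~noz~\cite{DNM} noticed that the homogeneous optima resemble expanders. The DANTE system~\cite{DANTE} rewires a peer-to-peer overlay according to its load in order to speed up these searches.

Search with lookahead has also been analyzed on particular random graphs, without congestion~\cite{Ad01,MST}. The closest extremal result is by Johnson and Walters~\cite{JW}. They minimize the average effective resistance for a given number of edges, a problem with neither lookahead nor queues, and show that stars and regular graphs can both be beaten. We know of no earlier determination of the optimal load limit, or of the optimal search time under heavy load, over all graphs.

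\paragraph{Our Contributions.}
Let $T(G,\gamma)$ be the average search time in $G$ at load $\gamma$, and let $\gamma_o(G)$ be the load limit. Both are defined in Section~\ref{sec:model}. Let $T^*$ be the minimum of $T(G,\gamma)$ over connected simple graphs with $n$ nodes and at most $kn/2$ edges. A sequence of such graphs is \emph{optimal} if $T/T^*\to1$. It is \emph{homogeneous} if all but $o(n)$ nodes have the same degree.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge4$ and a load $\gamma>0$, and let $n\to\infty$ with $kn$ even.
\begin{itemize}
\item[(a)] \emph{Load limit.} The maximum of $\gamma_o(G)$ over these graphs tends to $k-2$.
\item[(b)] \emph{Stars.} If $k$ is even and $\gamma<k/2$, then $T^*\to1+k/(k-2\gamma)$. The complete bipartite graphs $K_{k/2,\,n-k/2}$ are optimal, and every optimal sequence differs from them in $o(n)$ edges.
\item[(c)] \emph{The jump.} If $k/2<\gamma<k-2$, then $T^*=\Theta(n)$. Every sequence with $\gamma_o>\gamma$ has bounded maximum degree.
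\item[(d)] \emph{Expanders.} If $3k/5\le\gamma<k-2$, or if $k=6$ and $3<\gamma<4$, then
\[
T^*\sim\frac{n}{k-2-\gamma}.
\]
Random $k$-regular graphs attain this value with high probability. In every optimal sequence, all but $o(n)$ nodes have degree $k$.
\item[(e)] \emph{A third phase.} If $k$ is sufficiently large and $k/2<\gamma\le0.504\,k$, then $\limsup T^*/n<1/(k-2-\gamma)$. Optimal sequences have bounded degrees and are not homogeneous.
\end{itemize}
\end{theorem}

Thus, for large networks, the dichotomy of~\cite{G02} is true when $k=4$ or $6$ and $\gamma\neq k/2$, and false when $k$ is large. The switch is abrupt for every even $k\ge6$. Intermediate search times, such as $\sqrt n$, are never optimal at a fixed load $\gamma\ne k/2$.

Section~\ref{sec:walks} derives inequalities for the walk on an arbitrary graph. Section~\ref{sec:duration} applies them to prove Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists what remains open.

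\section{Analysis of Random Walks}\label{sec:walks}

We use the standard correspondence between walks and electrical networks~\cite{LP}.

\subsection{Model and Assumptions}\label{sec:model}

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and average degree $\bar k\le k$. Node $j$ has degree $k_j$. Let $B_t$ consist of $t$ and its neighbors. A search has a source and a target $t$, independent and uniform in $V$. A simple random walk runs from the source until it first lies in $B_t$. The search is processed at each node of this walk, including the first and the last. Let $b_j$ be the expected number of times it is processed at $j$.

Searches arrive as a Poisson process of rate $\gamma$. Each node is a first-come first-served exponential server of rate $1$. With targets as customer classes, this is a product-form network~\cite[Ch.~3]{Kelly}. As in~\cite{G02,RFLC}, Little's law gives
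\begin{equation}\label{eq:T}
\gamma_o=\frac1{\max_jb_j},\qquad T=\sum_jF(b_j),\qquad F(b)=\frac{b}{1-\gamma b},
\end{equation}
where $T=\infty$ if $\gamma\ge\gamma_o$. The convention of~\cite{G02} counts the target in place of the source, and requires them to differ. The resulting visit counts $b'_j$ satisfy $b_j=(1-1/n)b'_j+1/n^2$, so the asymptotics are the same.

Write $L$ for the graph Laplacian, $\D(f)=\langle f,Lf\rangle=\sum_{xy\in E}(f(x)-f(y))^2$ for the energy of $f$, and $\uu$ for the uniform distribution on $V$. Norms are Euclidean.

\subsection{Load on Nodes}

Fix the target $t$. Let $k_x\varphi_t(x)$ be the expected number of visits to $x$ before the walk enters $B_t$, and let $H_t$ be the law of the entry point. Then $\varphi_t$ is zero on $B_t$ and positive elsewhere. Counting the arrivals at $j$ gives $1/n+\sum_{x\sim j}\varphi_t(x)=k_j\varphi_t(j)+H_t(j)$, that is,
\begin{equation}\label{eq:poisson}
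L\varphi_t=\uu-H_t .
\end{equation}
Define
\[
\psi=\frac1n\sum_t\varphi_t,\qquad R_t=\langle\uu,\varphi_t\rangle=\D(\varphi_t),\qquad R=\frac1n\sum_tR_t=\langle\uu,\psi\rangle .
\]
Averaging over $t$, we get
\begin{equation}\label{eq:b}
b_j=\frac1n+\sum_{x\sim j}\psi(x)\ \ge\ k_j\psi(j),\qquad\text{and hence}\qquad T\ge nR,\quad R\le1/\gamma_o.
\end{equation}

In~\cite{RFLC}, the load on a node is taken to be proportional to its degree, on the grounds of fast mixing. This amounts to $\psi$ being constant. An approximate version holds in every graph, because sources and targets have the same law.

\begin{lemma}\label{lem:flat}
$\D(\psi)\le1/n$, and $\|\psi-R\|\le\sqrt R+\sqrt{2/n}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:poisson}, and since $H_t$ is a probability distribution on $B_t$,
\[
\D(\psi)=\frac1n\sum_t\sum_{j\sim t}H_t(j)\,(\psi(t)-\psi(j))=\frac1n\sum_{tj\in E}(H_t(j)-H_j(t))(\psi(t)-\psi(j)).
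\]
Also $\sum_{tj\in E}(H_t(j)-H_j(t))^2\le\sum_{t,j}H_t(j)^2\le n$. Cauchy--Schwarz gives the first claim.

Next, $R-\langle H_t,\psi\rangle=\langle L\varphi_t,\psi\rangle$ has square at most $R_t\D(\psi)\le R_t/n$. These squares sum to at most $R$. By Jensen's inequality, $\sum_t(\psi(t)-\langle H_t,\psi\rangle)^2\le2\D(\psi)$. The triangle inequality gives the second claim.
\end{proof}

\subsection{Work per Search}

A visit to $j$ checks $k_j$ neighbors. An exhaustive scan finds a uniform target after about $n/2$ checks. We show that a random walk on a sparse graph always needs about twice as many, at least.

\begin{lemma}\label{lem:work}
Let $W\subseteq V$, and let $\mathcal P$ be the set of ordered pairs $(t,x)\in W^2$ with $x\notin B_t$. Then
\[
\sum_{t\in W}\psi(t)\sum_{j\sim t}k_j\ \ge\ \frac{|\mathcal P|^2}{n^3}.
\]
\end{lemma}

\begin{proof}
Assume $\mathcal P\neq\emptyset$. Divide~\eqref{eq:poisson} at $x\notin B_t$ by $\varphi_t(x)$ and sum over $x$:
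\[
\frac1n\sum_{x\notin B_t}\frac1{\varphi_t(x)}=\sum_{x\notin B_t}\sum_{y\sim x}\Bigl(1-\frac{\varphi_t(y)}{\varphi_t(x)}\Bigr)\le\sum_{j\sim t}k_j .
\]
Indeed, an edge leaving $B_t$ contributes $1$, and an edge outside $B_t$ contributes at most $0$. By the definition of $\psi$, we have $\sum_{\mathcal P}\varphi_t(x)/\psi(x)\le n^2$. Cauchy--Schwarz then yields
\[
n^2\sum_{\mathcal P}\frac{\psi(t)}{\varphi_t(x)}\ge\Bigl(\sum_{\mathcal P}\sqrt{\psi(t)/\psi(x)}\Bigr)^2\ge|\mathcal P|^2 .
\]
The last step pairs $(t,x)$ with $(x,t)$, which also lies in $\mathcal P$. Combining the two displays proves the lemma.
\end{proof}

Taking $W=V$ gives a bound that also covers the unequal servers of~\cite{RFLC}.

\begin{corollary}
In every connected graph, $\sum_jk_jb_j\ge(n-1-\bar k)^2/n$. Consequently, if node $j$ has mean service time $wk_j/c_j$ and $\bar k<n-1$, the load limit is at most $n\sum_jc_j\big/\bigl(w(n-1-\bar k)^2\bigr)$.
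\end{corollary}

\begin{proof}
Use~\eqref{eq:b} and $|\mathcal P|=n(n-1-\bar k)$. Then sum the stability conditions $\gamma wk_jb_j<c_j$.
\end{proof}

\subsection{The Revisiting Effect}

To obtain the constant $k-2$ we must account exactly for returns to visited nodes. We compare $G$ with its universal cover and average over directed edges, in the spirit of~\cite{AHL}. For an ordered pair of neighbors $(t,j)$, define
\[
X^{(1)}_{tj}=k_j-1,\qquad X^{(i+1)}_{tj}=\sum_{x\sim j,\ x\ne t}\frac{X^{(i)}_{jx}}{1+X^{(i)}_{jx}},\qquad S^{(i)}_t=\sum_{j\sim t}X^{(i)}_{tj}.
\]
Also put
\[
Q(d,S)=\frac{S^2}{d}+\frac{2\,(S-d(d-2))^2}{d(d+3)}-d(d-2)^2 .
\]

\begin{lemma}\label{lem:tree}
Let $G$ have maximum degree $D\ge2$, and let $I\ge1$ be an integer with $n>D^{I+1}$. There is an $i\le I$ such that the numbers $S_t=S^{(i)}_t$ are positive and satisfy
\begin{gather}
R_t\ge(1-D^{I+1}/n)^2/S_t\quad\text{for all }t,\label{eq:RS}\\
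\sum_tS_t^2/k_t\le\sum_tk_t(k_t-2)_+^2+nD^3/I,\label{eq:M1}\\
\sum_tQ(k_t,S_t)\le nD^3/I.\label{eq:M2}
\end{gather}
\end{lemma}

\begin{proof}
Consider the tree of non-backtracking walks from $t$. By the series and parallel laws, $S^{(i)}_t$ is the effective conductance between depths $\le1$ and depths $\ge i+1$. Let $\tilde g$ be the corresponding potential, equal to $1$ and $0$ on these two sets. Let $g(x)$ be the maximum of $\tilde g$ over the walks ending at $x$.

The difference of $g$ across an edge is at most the difference of $\tilde g$ across one of its lifts. So $\D(g)\le S_t^{(i)}$. The function $f=1-g$ vanishes on $B_t$ and equals $1$ outside a set of at most $D^{I+1}$ nodes. It is not constant, so $S_t^{(i)}>0$. Now $\langle\uu,f\rangle^2=\langle L\varphi_t,f\rangle^2\le R_t\D(f)$ gives~\eqref{eq:RS} for every $i\le I$.

Put $Y^{(i)}_{tj}=1+X^{(i)}_{tj}\in[1,k_j]$ and $q_t=k_t-1$. If $q_t\ge1$, then $Y^{(i+1)}_{jt}$ is the average of $k_t-q_t/Y^{(i)}_{tx}$ over the neighbors $x\ne j$ of $t$. By convexity,
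\begin{equation}\label{eq:convex}
\sum_{j\sim t}\bigl(Y^{(i+1)}_{jt}\bigr)^2\le\sum_{j\sim t}\bigl(k_t-q_t/Y^{(i)}_{tj}\bigr)^2 .
\end{equation}
This also holds if $q_t=0$. By telescoping, some $i\le I$ has $\sum(Y^{(i)}_{tj})^2-\sum(Y^{(i+1)}_{tj})^2\le nD^3/I$, where the sums run over directed edges. Fix this $i$ and drop the superscript. We have the identity
\[
(k_t-q_t/Y_{tj})^2=(k_t-2)^2+2Y_{tj}-1-s_{tj},\qquad s_{tj}=(2Y_{tj}-1)(1-q_t/Y_{tj})^2 .
\]
Summing~\eqref{eq:convex} over $t$ therefore gives
\begin{equation}\label{eq:slack}
\sum_{(t,j)}\bigl(X_{tj}^2+s_{tj}\bigr)\le\sum_tk_t(k_t-2)^2+nD^3/I .
\end{equation}
Here $s_{tj}\ge0$ always, and $s_{tj}\ge1$ if $k_t=1$. Since $\sum_{j\sim t}X_{tj}^2\ge S_t^2/k_t$, we obtain~\eqref{eq:M1}.

For~\eqref{eq:M2}, we claim that every edge satisfies
\begin{equation}\label{eq:transfer}
s_{tj}+s_{jt}\ge\frac{2(Y_{tj}-q_t)^2}{k_t+3}+\frac{2(Y_{jt}-q_j)^2}{k_j+3}.
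\end{equation}
Assume $d:=k_t\le k_j$. Since $(2Y-1)/Y^2\ge2/(Y+1)$ for $Y\ge1$, we have
\[
s_{tj}\ge\frac{2(Y_{tj}-q_t)^2}{Y_{tj}+1},\qquad s_{jt}\ge\frac{2(Y_{jt}-q_j)^2}{d+1}.
\]
If $Y_{tj}\le d+2$, then~\eqref{eq:transfer} holds term by term. Otherwise let $y=Y_{tj}-d>2$. Then $k_j\ge d+y$ and $q_j-Y_{jt}\ge y-1$. Half the difference between the two sides of~\eqref{eq:transfer} is at least
\[
\frac{(y-1)^2(y+2)}{(d+1)(d+y+3)}-\frac{(y+1)^2(y-2)}{(d+3)(d+y+1)} .
\]
The first numerator exceeds the second by $4$, and the first denominator is smaller by $2y$. This proves the claim. Finally, $Y_{tj}-q_t=X_{tj}-(k_t-2)$. Insert~\eqref{eq:transfer} in~\eqref{eq:slack} and apply Cauchy--Schwarz at each node.
\end{proof}

\subsection{Searches in Expanders}

For the constructions we need an upper bound on the loads. It comes from the local tree resistance, as in~\cite{JW}. Let $Z_t=\sum_{j\sim t}(k_j-1)$.

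\begin{lemma}\label{lem:exp}
Consider a sequence of graphs with bounded degrees whose second smallest Laplacian eigenvalue is at least $\lambda>0$. Let $\delta\ge3$. Suppose that, for each fixed radius, the ball around all but $o(n)$ nodes is a tree whose nodes have degree at least $\delta$ in the graph. Then
\[
\max_j|b_j-k_jR|\to0,\qquad R\le\frac{\delta-1}{\delta-2}\cdot\frac1n\sum_t\frac1{Z_t}+o(1).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:flat} gives $\|\psi-R\|^2\le\D(\psi)/\lambda\le1/(\lambda n)$. With~\eqref{eq:b}, this proves the first claim.

By Thomson's principle, $R_t$ is at most the energy of any unit flow from $B_t$ to $\uu$. Any distribution $\nu$ can be sent to $\uu$ with energy at most $\|\nu-\uu\|^2/\lambda\le\max\nu/\lambda$. In particular $R_t\le1/\lambda$ for all $t$.

If the ball of radius $i+2$ around $t$ is as assumed, send $1/Z_t$ along each edge from depth $1$ to depth $2$. Split the flow equally for $i$ more levels. The energy used is at most $Z_t^{-1}\sum_{l\ge0}(\delta-1)^{-l}$. The flow can then be completed by one of energy at most $2^{-i}/\lambda$. Apply the triangle inequality to the two flows, and let $n\to\infty$ and then $i\to\infty$.
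\end{proof}

With high probability, a random $k$-regular graph has edge expansion bounded below~\cite{Bol}, and hence a spectral gap by Cheeger's inequality. Its expected number of cycles of any fixed length is bounded. So Lemma~\ref{lem:exp} applies with $\delta=k$, and with high probability
\begin{equation}\label{eq:reg}
\max_jb_j\le\frac{1+o(1)}{k-2},\qquad T\le\frac{(1+o(1))\,n}{k-2-\gamma}\quad\text{for }\gamma<k-2.
\end{equation}

\section{Duration of Searches by Random Walks}\label{sec:duration}

We now consider a sequence of graphs with at most $kn/2$ edges. After passing to a subsequence, either $R\to0$ or $R$ is bounded below. We treat these cases in turn.

\subsection{Short Searches and Stars}

\begin{lemma}\label{lem:short}
Suppose that $R\to0$. There are sets $W$ of $n-o(n)$ nodes with the following property. If $n\theta_j$ denotes the number of neighbors of $j$ in $W$, then
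\[
\sum_{j\notin W}\theta_j\le k/2,\qquad\sum_{j\notin W}\theta_jb_j\ge1-o(1).
\]
In particular, $\gamma_o\le k/2+o(1)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=R^{1/5}$ and $W=\{t:k_t\le\varepsilon^{-2}\}$, so that $|V\setminus W|\le k\varepsilon^2n$. The first inequality counts the edges leaving $W$. In Lemma~\ref{lem:work} we have $|\mathcal P|\ge|W|^2-(k+1)n$, so the terms $\psi(t)k_j$, with $t\in W$ and $j\sim t$, sum to at least $n-o(n)$. We make a case analysis on $j$.
\begin{itemize}
\item The terms with $j\in W$ sum to at most $\varepsilon^{-4}nR=o(n)$.
\item If $j\notin W$ and $k_j\le\varepsilon n$, then $\psi(t)k_j\le b_j+\varepsilon n|\psi(t)-\psi(j)|$ by~\eqref{eq:b}. The first part contributes $n\theta_jb_j$ for each $j$. By Lemma~\ref{lem:flat}, the second parts sum to at most $\varepsilon n\sqrt{|E|/n}=o(n)$.
\item If $j\notin W$ and $k_j>\varepsilon n$, then $k_j\le n\theta_j+k\varepsilon k_j$. Also $\sum_{t\sim j}\psi(t)\le b_j$. So $j$ contributes at most $n\theta_jb_j/(1-k\varepsilon)$.
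\end{itemize}
Adding the three bounds gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $m=k/2$. In $K_{m,n-m}$ every search takes at most one hop. Each center has $b_j=1/m+O(1/n)$, and each other node has $b_j\sim1/n$. Hence $T\to1+m/(m-\gamma)$.

Now take any sequence with $T$ bounded. By~\eqref{eq:b}, $R\to0$, so Lemma~\ref{lem:short} applies. Put $\beta=1/m$ and $\sigma=\beta F'(\beta)-F(\beta)>0$. Since $F''\ge2\gamma$, we have $F(b)\ge F'(\beta)b-\sigma+\gamma(b-\beta)^2$. The nodes of $W$ contribute at least $|W|/n$ to $T$. For $j\notin W$ use $F(b_j)\ge\theta_jF(b_j)+(1-\theta_j)b_j$. As $F'(\beta)-\sigma m=m/(m-\gamma)$, we get
\[
T\ge1+\frac m{m-\gamma}-o(1)+\sum(1-\theta_j)b_j+\sigma\Bigl(m-\sum\theta_j\Bigr)+\gamma\sum\theta_j(b_j-\beta)^2,
\]
with sums over $j\notin W$. The last three terms are nonnegative, which identifies the limit of $T^*$.

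In an optimal sequence these three terms tend to zero. Since $\beta\theta_j(1-\theta_j)\le(1-\theta_j)b_j+\theta_j|b_j-\beta|$, it follows that $\sum\theta_j(1-\theta_j)\to0$. Also $\sum\theta_j\to m$. So exactly $m$ nodes have $\theta_j\to1$, and their links account for all but $o(n)$ of the edges.
\end{proof}

\subsection{Long Searches and the Degree Distribution}

Above the load $k/2$, the lower bounds reduce to a problem about the degree distribution alone. For $\Delta>0$, an integer $d\ge1$ and a number $a=a(d)\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi(d)=\Delta^2\Bigl(ka-\frac k2-\frac{d(d+3)a^4}{4(d+5)}\Bigr)-\frac{2\Delta\,d(d-2)a^2}{d+5}-\frac{d(d-2)^2(d+3)}{d+5}.
\end{equation}

\begin{lemma}\label{lem:limit}
Suppose that $\gamma_o>\gamma>k/2$ along the sequence. Then $\liminf R>0$, and the degrees are bounded. Pass to any subsequence along which $R$ converges and the degree of a uniform node converges in law. Call the limits $R$ and $d$. Then $\E d\le k$ and $d\le1/(\gamma R)$, and
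\begin{gather}
\liminf\frac Tn\ge U(\gamma):=\E\,\frac{Rd}{1-\gamma Rd}\in(0,\infty],\label{eq:U}\\
(\E\,d^{-1/3})^3\le R^2\,\E\,d(d-2)_+^2 .\label{eq:deg}
\end{gather}
Moreover, for $\Delta=2/(kR)$ and every choice of $a(\cdot)$,
\begin{equation}\label{eq:dual}
\E\,\Psi(d)\le0,\qquad d<\Delta,\qquad\Delta>4 .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:short} shows that $R$ is bounded away from zero, and $R<1/\gamma$ by~\eqref{eq:b}. By Lemma~\ref{lem:flat}, $\|\psi-R\|=O(1)$. Then
\[
1/\gamma>b_j\ge k_jR-\sqrt{k_j}\,\|\psi-R\|
\]
bounds the degrees. It follows from~\eqref{eq:b} that $\sum_j(b_j-k_jR)^2=O(1)$. This gives $d\le1/(\gamma R)$ and~\eqref{eq:U}.

Apply Lemma~\ref{lem:tree}, letting $n\to\infty$ and then $I\to\infty$. By~\eqref{eq:RS}, the average of $1/S_t$ is at most $R+o(1)$. H\"older's inequality, applied to $k_t^{-1/3}=(S_t^2/k_t)^{1/3}S_t^{-2/3}$, turns~\eqref{eq:M1} into~\eqref{eq:deg}.

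For~\eqref{eq:dual}, consider a node of degree $d$ with $S_t=S$. Put $x=S/d$, $e=d-2$ and $A=\Delta a^2/2$. Since $(x-A)^2+2(x-e)^2/(d+3)\ge2(A-e)^2/(d+5)$, we have
\[
Q(d,S)\ge2AS-d\Bigl(A^2+e^2-\frac{2(A-e)^2}{d+5}\Bigr).
\]
Let $\Lambda=k^2\Delta^3/4$. Then $2AS+\Lambda/S\ge ka\Delta^2$, and so $Q(d,S)+\Lambda/S\ge\Psi(d)+k\Delta^2/2$. Average over the nodes, and use~\eqref{eq:M2} and $\Lambda R=k\Delta^2/2$. This proves $\E\Psi(d)\le0$.

The bound $d<\Delta$ follows from $\gamma>k/2$. Finally, $(\E d^{-1/3})^3\ge1/k$ by Jensen's inequality, so~\eqref{eq:deg} gives $k\Delta/2=1/R\le k(\max d-2)<k(\Delta-2)$.
\end{proof}

Theorem~\ref{thm:main}(c) follows from this lemma, the bound $T\ge nR$, and~\eqref{eq:reg}.

From now on write $p=k-2$ and $K=1/(pR)$. We record two facts. First, if $d$ is constant, then~\eqref{eq:deg} gives $Rd\ge1/(d-2)\ge1/p$. Hence
\begin{equation}\label{eq:hom}
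U(\gamma)\ge1/(p-\gamma)\quad\text{if $d$ is constant and }\gamma<p.
\end{equation}
Second, let $r=\gamma/p<1$ and $z=d/K$. If $U(\gamma)$ is finite, then
\begin{equation}\label{eq:mono}
p(1-r)^2\Bigl(U(\gamma)-\frac1{p-\gamma}\Bigr)=(1-r)\,\E\,\frac{z-1}{1-rz}=\E(z-1)+\E\,\frac{r(z-1)^2}{1-rz}.
\end{equation}
The last expression is nondecreasing in $r$. So if $U(\gamma)\le1/(p-\gamma)$ at one load, the same is true at all smaller loads, and likewise for the strict inequality.

\subsection{A Moment Inequality}

The next lemma says that an uneven degree distribution cannot gain enough in search length to pay for its congestion.

\begin{lemma}\label{lem:moment}
Let $k\ge5$, $K>0$ and $\Delta=5Kp/(3k)$. Let $d$ take finitely many real values in $(0,\Delta)$, with
\[
\E d\le k,\qquad\E d<K,\qquad\E\,\frac{d-K}{\Delta-d}\le0 .
\]
Then $\E\,d(d-2)_+^2<K^2p^2(\E\,d^{-1/3})^3$.
\end{lemma}

\begin{proof}
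Multiplying $d$, $K$ and $\Delta$ by $s\ge1$ multiplies the right side by $s$ and the left side by at least $s$. So we may assume $\E d=k<K$. Put
\[
\xi=d/k-1,\qquad\kappa=K/k>1,\qquad\rho=p/k\in[3/5,1),\qquad v=\E\xi^2 .
\]
The case $v=0$ is immediate. Otherwise write $\E\xi^3=v\eta$. After replacing $(d-2)_+$ by $d-2$ and dividing by $k^3$, it suffices to prove
\begin{equation}\label{eq:goal}
\rho^2+v(1+2\rho+\eta)<\kappa^2\rho^2\bigl(\E(1+\xi)^{-1/3}\bigr)^3 .
\end{equation}

\emph{The congestion hypothesis.} Let $M=5\kappa\rho/3-1$, so that $\xi<M$ and $\eta<M$. The hypothesis reads $(M+1-\kappa)\,\E(M-\xi)^{-1}\le1$. Cauchy--Schwarz with the test function $1+\xi/(M-\eta)$ gives
\[
1\le\E(M-\xi)^{-1}\cdot\Bigl(M-\frac v{M-\eta}\Bigr).
\]
Therefore $y:=v/(\kappa-1)$ satisfies
\begin{equation}\label{eq:eta}
\eta\le5\kappa\rho/3-1-y .
\end{equation}

\emph{The right side of~\eqref{eq:goal}.} For $x>0$,
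\[
\frac3x-4+x^3-\frac{6(x^3-1)^2}{7x^3+2}=\frac{(x-1)^4(x^3+4x^2+10x+6)}{x(7x^3+2)}\ge0 .
\]
Take $x^3=1+\xi$. We obtain
\[
\bigl(\E(1+\xi)^{-1/3}\bigr)^3\ge3\,\E(1+\xi)^{-1/3}-2\ge1+6\,\E\,\frac{\xi^2}{9+7\xi}\ge1+\frac{6v}N,\qquad N=9+7\eta-\frac{49v}9 .
\]
The last step is Cauchy--Schwarz, using $\E[\xi(\xi-7v/9)]=v$ and $\E[(\xi-7v/9)^2(9+7\xi)]=vN>0$.

\emph{Conclusion.} We have $\kappa^2\rho^2/N\ge2\kappa\rho/7-N/49$. So the right side of~\eqref{eq:goal} minus the left side, divided by $\kappa-1$, is at least
\[
\rho^2(\kappa+1)+y\Bigl(\frac{12\kappa\rho}7-\frac{103}{49}-2\rho-\frac{13\eta}7+\frac{2(\kappa-1)y}3\Bigr).
\]
By~\eqref{eq:eta}, this is at least
\[
(\kappa-1)\Bigl[\rho^2-\frac{29}{21}\rho y+\frac23y^2\Bigr]+\Bigl[2\rho^2-\Bigl(\frac{71}{21}\rho+\frac{12}{49}\Bigr)y+\frac{13}7y^2\Bigr].
\]
The first bracket is positive because $(29/21)^2<8/3$. Since $\rho\ge3/5$, we have $71\rho/21+12/49<3.8\rho$. As $3.8^2<104/7$, the second bracket is positive too.
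\end{proof}

\subsection{Load Limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The lower bound is~\eqref{eq:reg}. Suppose that $\gamma_o>\gamma>p$ along some sequence. Since $p\ge k/2$, Lemma~\ref{lem:limit} applies, and it gives $d<K$.

If $k\ge5$, then $K\le5Kp/(3k)$, so all hypotheses of Lemma~\ref{lem:moment} hold. Its conclusion contradicts~\eqref{eq:deg}.

Let $k=4$, and let $\Delta>4$ be as in~\eqref{eq:dual}. It suffices to choose $a$ so that
\[
\Gamma(d)=\Psi(d)+1.1\,\Delta^2(d-4)>0\quad\text{for all integers }1\le d<\Delta,
\]
since $\E\Gamma(d)\le0$. Taking $a(1)=1.8$, $a(2)=1.4$ and $a(3)=1.15$ gives
\[
\Gamma(1)\ge0.15\Delta^2+\Delta-1,\qquad\Gamma(2)\ge0.02\Delta^2,\qquad\Gamma(3)\ge0.51\Delta^2-\Delta-2.25 .
\]
All three are positive. For $d\ge4$ take $a=(4/d)^{1/3}\le1$. Dropping the term $2d(A-e)^2/(d+5)$ from $\Psi$ gives $\Psi(d)\ge\Delta^2(3a-2)-d(d-2)^2$. Since $d<\Delta$ and $(d-2)^2/d=d-4+a^3$,
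\[
\Gamma(d)/\Delta^2>0.1(d-4)-(1-a)^2(2+a)\ge(1-a)\bigl(0.4a^{-3}-3(1-a)\bigr)\ge0 .
\]
The last step uses $a^3(1-a)\le27/256$.
\end{proof}

\subsection{Optimal Degree Distribution at High Load}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By~\eqref{eq:reg}, \eqref{eq:U} and~\eqref{eq:hom}, it is enough to show that $U(\gamma)\le1/(p-\gamma)$ forces $d\equiv k$. Assume this inequality.

\emph{The range $3k/5\le\gamma<p$.} By~\eqref{eq:mono}, the inequality also holds at the load $3k/5$. There it says that $\E[(d-K)/(\Delta-d)]\le0$, with $\Delta=5Kp/(3k)$. Lemma~\ref{lem:moment} and~\eqref{eq:deg} rule out $\E d<K$. By~\eqref{eq:mono} again, the only remaining possibility is $d\equiv K$. Then~\eqref{eq:deg} gives $K-2\ge p$, so $d\equiv k$.

\emph{The case $k=6$, $3<\gamma<4$.} By~\eqref{eq:mono}, $U(3)\le1$. With $\Delta=1/(3R)>4$, this says that $\E[d/(\Delta-d)]\le3$. Hence, by~\eqref{eq:dual}, the function
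\[
\Gamma(d)=\Psi(d)+\Bigl(\Delta^2-\frac\Delta2-12\Bigr)(d-6)+2\Delta\Bigl(\frac d{\Delta-d}-3\Bigr)
\]
has $\E\Gamma(d)\le0$. We choose $a$ so that, for all integers $1\le d<\Delta$, we have $\Gamma(d)\ge0$, with strict inequality unless $d=6$. This will finish the proof.

Write $\Gamma(d)=P_2\Delta^2-P_1\Delta-P_0+2\Delta^2/(\Delta-d)$, where
\begin{gather*}
P_2=d-9+6a-\frac{d(d+3)a^4}{4(d+5)},\qquad P_1=\frac{d+10}2+\frac{2d(d-2)a^2}{d+5},\\
P_0=d^3-6d^2+34d-170+\frac{490}{d+5}.
\end{gather*}
For $d\le13$, let $c=\max(1,d-2)$ and use $2\Delta^2/(\Delta-d)\ge4c\Delta-2c^2(\Delta-d)$. Then
\[
\Gamma(d)\ge P_2\Delta^2-C_1\Delta+C_0,\qquad C_1=P_1+2c^2-4c,\qquad C_0=2c^2d-P_0 .
\]
For $d=6$ and $a=1$, this quadratic equals $\frac{39}{22}(\Delta-8)^2$. Table~\ref{tab} gives $a$ for the other degrees. In each row $C_1^2<4P_2C_0$, so the quadratic is positive.

\begin{table}[ht]
\centering
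\begin{tabular}{rrrrr|rrrrr}
$d$&$a$&$P_2$&$C_1$&$C_0$&$d$&$a$&$P_2$&$C_1$&$C_0$\\\hline
1&2&1.333&2.17&61.3&8&0.9&3.289&62.99&308.3\\
2&1.6&0.259&4&52&9&0.8&4.010&85.26&468\\
3&1.35&0.231&5.87&39.75&10&0.8&4.912&112.83&677.3\\
4&1.2&0.587&9.56&43.55&11&0.8&5.814&144.42&942.3\\
5&1.1&1.135&17.13&66&12&0.8&6.715&180.04&1269.1\\
7&0.9&2.443&43.23&192.16&13&0.8&7.616&219.67&1663.7
\end{tabular}
\caption{Coefficients for $k=6$. The values of $P_2$ and $C_0$ are rounded down, and those of $C_1$ up.}\label{tab}
\end{table}

For $d\ge14$ take $a=9/d$. Put $g=d(P_2-d+9)$ and $h=P_1-(d+10)/2$. Then
\[
g\ge54-\frac{6561}{4d^2}>45.6,\qquad0<h\le\frac{162}{d+7}<7.8 .
\]
With $x=\Delta-d>0$ we have $\Gamma(d)=P_2x^2+Bx+C+2d^2/x$, where $P_2>0$ and
\begin{align*}
B&=2d^2-18.5d-3+2g-h\ \ge\ 2(d-4.625)^2,\\
C&=-3.5d^2+(g-h-35)d+170-\frac{490}{d+5}\ \ge\ -3.5d^2+2.5d+144 .
\end{align*}
Therefore $\Gamma(d)\ge C+2d\sqrt{2B}\ge d^2/2-16d+144>0$.
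\end{proof}

\subsection{A Third Phase}

The last construction has a core of hubs, sparsely linked to one another, and a periphery attached only to the core. The links inside the core make the hubs themselves easier to find.

\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
Let $m=\lfloor k/5\rfloor$, and fix an even integer $h>3m$. Build a base graph on $h$ hubs, indexed by $\mathbb Z_h$, and $4h$ peripheral nodes. Put an $m$-regular graph on the hubs. For each $x\in\mathbb Z_h$, join four peripheral nodes to the hubs $x+1,\dots,x+3m$. The base graph is connected. Its degrees are $3m$ and $13m$, and its average degree is $5m\le k$.

Take a random lift of order $\lfloor n/(5h)\rfloor$. Amit and Linial~\cite{AL} proved that random lifts of a fixed connected graph with more edges than nodes have edge expansion bounded below, with high probability. The expected number of cycles of each fixed length is bounded. Attach the remaining $O(1)$ nodes as pendant nodes to distinct peripheral nodes. This preserves both properties and the bound on the number of edges.

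Peripheral nodes have $Z_t=3m(13m-1)$ and hubs have $Z_t=49m^2-13m$, with $O(1)$ exceptions. By Lemma~\ref{lem:exp}, $R\le\bar R+o(1)$, where
\[
\bar R=\frac{3m-1}{3m-2}\Bigl(\frac{4/5}{3m(13m-1)}+\frac{1/5}{49m^2-13m}\Bigr)\sim\frac{47}{1911\,m^2}\quad\text{as }k\to\infty.
\]
Take $\gamma=0.504k$ with $k$ large. Then $3m\gamma\bar R<0.186$ and $13m\gamma\bar R<0.806$. So the network is stable for large $n$, and
\[
\limsup\frac{\gamma T}n\le\frac45\cdot\frac{0.186}{0.814}+\frac15\cdot\frac{0.806}{0.194}<1.014<\frac{0.504}{0.496}<\frac\gamma{k-2-\gamma}.
\]
Apply~\eqref{eq:mono} to $\bar R$ and this two-point degree law. It shows that $\limsup T/n<1/(k-2-\gamma)$ at every smaller load as well.

If $\gamma>k/2$, optimal sequences have bounded degrees by Lemma~\ref{lem:limit}. By~\eqref{eq:U} and~\eqref{eq:hom}, they are not homogeneous, even along a subsequence.
\end{proof}

For example, take $k=300$ and $\gamma=150$. The two utilizations are below $0.1859$ and $0.8053$, so $\limsup\gamma T/n<1.010$, while $150/148>1.013$. By continuity, the third phase is present for $k=300$ at loads just above $150$.

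\section{Conclusions}\label{sec:concl}

For identical servers and average degree at most an integer $k\ge4$, the best load limit of random-walk search with one-hop replication tends to $k-2$. Sublinear search time is impossible above the load $k/2$. Stars are optimal below that load when $k$ is even, and regular expanders are optimal from $3k/5$ up to the limit. No other optimum appears for $k=4$ or $6$ and $\gamma\ne k/2$, but one does for large $k$.

Some cases remain open. We have not determined the optimum at $\gamma=k/2$, or for odd $k$ and $\gamma<k/2$. For $k/2<\gamma<3k/5$ and $k\notin\{4,6\}$, we know the order of $T^*$ but not its constant. In particular, the two-degree construction shows that a third phase exists, but we do not claim that it is itself optimal. It would be interesting to find the smallest $k$ with a third phase, and to extend Theorem~\ref{thm:main} to the degree-dependent service times of~\cite{RFLC}.

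\end{document}
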